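# UNIVERSAL ARCHITECTURES FOR ZERO-MEAN DEEP GAUSSIAN PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deep Gaussian processes (DGPs) are priors over functions built by composing Gaussian process (GP) layers. Deep ensemble kernel learning (DEKL) can approximate any continuous kernel. It has been conjectured that stacked DEKL layers approximate any DGP, suggesting a universal model for stochastic processes. In this work, we prove the conjecture and determine exactly which architectures are universal.

We consider scalar-output DGPs with independent zero-mean units and freely chosen kernels, on a compact subset of $\mathbb R^D$ with nonempty interior. Approximation means weak convergence in the uniform norm. Every limit of such models is a mixture of zero-mean GPs. We show that a fixed architecture approximates all such mixtures if and only if every hidden layer may use at least $D$ distinct kernels and some hidden layer has at least $D+1$ units. Once the output unit is given a mean, these architectures approximate every process with continuous paths.

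In contrast, the usual zero-mean DGP, which has one kernel per layer, is not universal for $D\ge2$ at any depth or width. Moreover, a single hidden layer of width $w$ with fewer than $D$ kernels keeps the model at distance at least of order $1/w$ from the Bayesian linear regression prior, and this rate is sharp.

## 1 INTRODUCTION

A Bayesian model is limited by the priors that it can express. For a zero-mean Gaussian process (GP), this is a question about kernels. Deep kernel learning addresses it by parameterizing the kernel with a neural network (Wilson et al., 2016). The deep ensemble kernel learning (DEKL) model, which places a linear kernel on an ensemble of learners, can approximate every continuous kernel on a compact domain (Anonymous, n.d.). Deep Gaussian processes (DGPs) go beyond Gaussian priors by composing GPs (Damianou & Lawrence, 2013; Cutajar et al., 2017).

The authors of DEKL proposed combining the two models. They conjectured that DGPs with DEKL kernels approximate all DGPs with continuous kernels, in the hope of a universal model for stochastic processes or for a well-behaved class of them. This hope rests on a more basic question: which processes can a DGP approximate when its kernels are completely free?

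Most DGP theory fixes the kernels and studies large depth (Duvenaud et al., 2014; Dunlop et al., 2018) or large width (Pleiss & Cunningham, 2021). The last of these works is the closest to ours. It also studies which covariance functions a DGP can have, and shows that a zero-mean DGP is Gaussian exactly when its conditional covariance is deterministic. For Gaussian neural networks with a fixed activation, Favaro et al. (2023) show that the output at one input is at distance of order $1/w$ from a Gaussian, where $w$ is the width. Universality results for stochastic networks use deterministic parameters, learned means, or non-Gaussian parameter laws (Foong et al., 2020; Sharma et al., 2023; Ferko et al., 2026). A zero-mean Gaussian layer can transmit its input only through covariances, so those results do not apply.

In this work, we classify the universal zero-mean architectures. Since the output unit is a zero-mean GP, the largest class one can hope for consists of the mixtures of zero-mean GPs. It includes Student-$t$ processes and GPs with an arbitrary prior on the kernel. We show that one hidden layer with $D+1$ units is already dense in this class, where $D$ is the input dimension. In general, an architecture is dense exactly when every hidden layer may use $D$ distinct kernels and some hidden layer has more than $D$ units.

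The width condition resembles minimum-width theorems for deterministic networks (Hanin & Sellke, 2017; Johnson, 2019). Its cause is different: on suitable targets, a layer of width $D$ that preserves its input can supply only $D$ random bits to the mixture. The kernel condition requires diversity among the units of a layer. For $D\ge2$, it rules out the usual zero-mean DGP, including every Bayesian multilayer perceptron with zero-mean Gaussian weights that are i.i.d. within each layer.

## 2 UNIVERSAL DEEP GAUSSIAN PROCESSES

Let $\mathcal X\subset\mathbb R^D$ be compact with nonempty interior, and give $C(\mathcal X)$ the uniform norm $\|\cdot\|$. We compare laws on $C(\mathcal X)$, or on $\mathbb R$, by

$$d_{\rm BL}(P,Q)=\sup\Big\{\Big|\int\psi\,dP-\int\psi\,dQ\Big| : |\psi|\le1,\ \operatorname{Lip}(\psi)\le1\Big\}.$$

This distance metrizes weak convergence. We often write a random variable in place of its law.

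An *architecture* is a list $A=(w_l,m_l)_{l=1}^L$ with $L\ge1$ and $1\le m_l\le w_l$. A DGP with this architecture is a process

$$F=g\circ f_L\circ\dots\circ f_1,\tag{1}$$

where $f_1:\mathcal X\to\mathbb R^{w_1}$, $f_l:\mathbb R^{w_{l-1}}\to\mathbb R^{w_l}$ and $g:\mathbb R^{w_L}\to\mathbb R$. Its *units* are $g$ and the coordinates of the $f_l$. They are independent zero-mean GPs with continuous paths, and the units of $f_l$ have at most $m_l$ distinct kernels. The kernels are otherwise arbitrary. The usual *shared-kernel* DGP has $m_l=1$ for all $l$.

Let $\overline{\mathcal D}(A)$ be the closure of the set of laws of these processes. Let $\mathcal G$ be the set of all mixtures of zero-mean Gaussian measures on $C(\mathcal X)$. We call $A$ *universal* if $\overline{\mathcal D}(A)=\mathcal G$.

**Theorem 1** (Classification of universal architectures)**.** *Every architecture satisfies $\overline{\mathcal D}(A)\subset\mathcal G$. It is universal if and only if*

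$$\min_l m_l\ge D\qquad\text{and}\qquad\max_l w_l\ge D+1.\tag{2}$$

The inclusion is proved in Appendix A and sufficiency in Appendix B. The construction stores the input in log-variances: if $z_i=\xi_ie^{Mx_i}$ with $\xi_i$ standard normal, then $M^{-1}\log|z_i|\to x_i$ as $M\to\infty$. One spare unit supplies randomness common to all inputs, which selects the mixture component. Necessity is the harder direction and is the subject of Sec. 3.

### 2.1 DEKL layers

Fix a continuous non-polynomial activation $\sigma$. A *DEKL kernel* has the form

$$k(z,z')=\sum_{i,j=1}^Hv_{ij}\,\sigma(\beta_i(z))\,\sigma(\beta_j(z')),\tag{3}$$

where the $\beta_i$ are affine, $(v_{ij})$ is positive semidefinite, and the number $H$ of learners is arbitrary. The next result, proved in Appendix A, settles the conjecture. It also shows that Thm. 1 holds unchanged for DEKL layers.

**Proposition 2.** *Every DGP in Eq. 1 is a $d_{\rm BL}$-limit of DGPs with the same architecture and DEKL kernels. If its kernels are continuous but its units need not have continuous paths, the approximation holds in finite-dimensional distributions.*

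The variational DEKL model gives the coefficients of its learners a law $\mathcal N(\mu,\Sigma)$. Allowing this in the output unit alone removes the restriction to $\mathcal G$ (Appendix B).

**Corollary 3** (Universal model for stochastic processes)**.** *Suppose Eq. 2 holds and the learner coefficients of $g$ may have a nonzero mean. Then DGPs with DEKL kernels are dense in the set of all Borel probability measures on $C(\mathcal X)$.*

By Bayes' rule, these approximations pass to posteriors under any positive, bounded, continuous likelihood, such as that of regression with Gaussian noise.

## 3 OBSTRUCTIONS TO UNIVERSALITY

### 3.1 Too few kernels in the first layer

The law of $F(x)$ depends on $x$ only through $m_1$ variances. When $m_1<D$, this causes an error that no later layer can repair.

**Theorem 4.** *There are a process $G$ with law in $\mathcal G$ and a constant $c>0$ such that every DGP with $m_1<D$ satisfies*

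$$\sup_{x\in\mathcal X}d_{\rm BL}(F(x),G(x))\ge c.$$

*If, in addition, the first-layer variances lie in $[e^{-R},e^R]$ with $R\ge1$, then*

$$\int_{\mathcal X}d_{\rm BL}(F(x),G(x))\,dx\ge c\,(R\sqrt{w_1})^{-m_1/(D-m_1)}.$$

The proof is in Appendix C. In particular, a shared-kernel model with average error $\delta$ needs $R^2w_1$ to be at least of order $\delta^{-2(D-1)}$.

### 3.2 Too few kernels in any layer

The preceding argument fails for later layers. Their variances are random, and the law of one random variance can encode all of $x$. A layer can also transmit information through correlations between inputs. The next theorem shows that these mechanisms cannot be made exact at finite width, even for a Gaussian target.

**Theorem 5.** *Let $\varphi:\mathcal X\to\mathbb R^r$ be continuous, and injective on some ball in $\mathcal X$. Let $G=\langle\xi,\varphi\rangle$ with $\xi\sim\mathcal N(0,I_r)$. There are constants $c,C>0$, depending only on $\varphi$, such that:*

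1. *Every DGP with $m_l<D$ for some $l$ satisfies $d_{\rm BL}(F,G)\ge c/w_l$.*
2. *For $w\ge L$, some shared-kernel DGP with $L$ hidden layers of width $w$ satisfies $d_{\rm BL}(F,G)\le CL/w$.*

The choice $\varphi(x)=x$ is Bayesian linear regression. The lower bound is uniform over depth, the other widths, and all kernels, including kernels chosen as a function of $w_l$. The proof, in Appendix D, combines the Lebesgue covering theorem with a Cramér–Rao bound for Hermite expansions.

### 3.3 Layers of width $D$

**Theorem 6.** *Let $A_L$ have $L$ hidden layers, each with $w_l=m_l=D$. Then $\overline{\mathcal D}(A_L)$ contains every uniform mixture of $2^{DL}$ zero-mean Gaussian measures. However, for every $N$ there is a uniform mixture $P_N$ of $N$ such measures for which $P_N\in\overline{\mathcal D}(A_L)$ implies $N\le2^{DL}$.*

The two statements are proved in Appendices B and E, respectively.

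Necessity in Thm. 1 now follows. If some $m_l<D$, then Thm. 5 applies. Otherwise, an architecture violating Eq. 2 must be $A_L$, and Thm. 6 applies.

We also obtain the thresholds when depth or width may grow with the desired accuracy (Appendix B).

**Corollary 7.** *DGPs of width $w$, with arbitrary depth and kernel counts, are dense in $\mathcal G$ if and only if $w\ge D$. DGPs with fixed $L$ and $m_1,\dots,m_L$, and arbitrary widths, are dense in $\mathcal G$ if and only if $m_1\ge D$.*

## 4 CONCLUSION

We have characterized the zero-mean DGP architectures that approximate every mixture of zero-mean GPs, and shown that DEKL kernels suffice. One hidden layer of width $D+1$ is enough. For $D\ge2$, sharing one kernel across a hidden layer destroys the universality of any fixed architecture.

Several questions remain. Our classification does not cover hidden mean functions, such as the linear means of Salimbeni & Deisenroth (2017). It also concerns the uniform norm on a full-dimensional domain, and other norms or domains may have other thresholds. Finally, our construction uses variances over a very wide range and many learners. We make no claim that training finds it, and the optimal cost of approximation is left open.

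## REFERENCES

Anonymous. Deep ensemble kernel learning. Manuscript under double-blind review, n.d.

K. Cutajar, E. V. Bonilla, P. Michiardi, and M. Filippone. Random feature expansions for deep Gaussian processes. In *ICML*, 2017.

A. Damianou and N. Lawrence. Deep Gaussian processes. In *AISTATS*, 2013.

K. Deimling. *Nonlinear Functional Analysis*. Springer, 1985.

M. M. Dunlop, M. A. Girolami, A. M. Stuart, and A. L. Teckentrup. How deep are deep Gaussian processes? *JMLR*, 19, 2018.

D. Duvenaud, O. Rippel, R. Adams, and Z. Ghahramani. Avoiding pathologies in very deep networks. In *AISTATS*, 2014.

S. Favaro, B. Hanin, D. Marinucci, I. Nourdin, and G. Peccati. Quantitative CLTs in deep neural networks. arXiv:2307.06092, 2023.

C. Ferko, J. Halverson, and A. Mutchler. Universality of neural network field theory. arXiv:2601.14453, 2026.

A. Y. K. Foong, D. R. Burt, Y. Li, and R. E. Turner. On the expressiveness of approximate inference in Bayesian neural networks. In *NeurIPS*, 2020.

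B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

W. Hurewicz and H. Wallman. *Dimension Theory*. Princeton University Press, 1941.

J. Johnson. Deep, skinny neural networks are not universal approximators. In *ICLR*, 2019.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8, 1999.

G. Pleiss and J. P. Cunningham. The limitations of large width in neural networks: A deep Gaussian process perspective. In *NeurIPS*, 2021.

H. Salimbeni and M. Deisenroth. Doubly stochastic variational inference for deep Gaussian processes. In *NeurIPS*, 2017.

M. Sharma, S. Farquhar, E. Nalisnick, and T. Rainforth. Do Bayesian neural networks need to be fully stochastic? In *AISTATS*, 2023.

A. G. Wilson, Z. Hu, R. Salakhutdinov, and E. P. Xing. Deep kernel learning. In *AISTATS*, 2016.

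## A GAUSSIAN MIXTURES AND DEKL KERNELS

Given its hidden layers, a DGP is a zero-mean GP, so its law lies in $\mathcal G$. The inclusion in Thm. 1 therefore follows from the next lemma.

**Lemma 8.** *Let $\gamma_n$ be random zero-mean Gaussian measures on $C(\mathcal X)$ with $\mathbb E\gamma_n\to P$. Then a subsequence converges in distribution to a random zero-mean Gaussian measure $\gamma$ with $\mathbb E\gamma=P$.*

*Proof.* Given $\eta>0$, tightness gives compact sets $K_k$ with $\mathbb E\gamma_n(K_k^c)\le\eta4^{-k}$ for all $n$. With probability at least $1-\eta$, we have $\gamma_n(K_k^c)\le2^{-k}$ for all $k\ge1$. These conditions define a compact set of measures, so the laws of the $\gamma_n$ are tight. Zero-mean Gaussian measures form a closed set, and integration against a bounded continuous function passes to the limit. □

*Proof of Prop. 2.* Let $f$ be a unit with kernel $k$. Let $B_n$ be the closed ball of radius $n$, or $\mathcal X$ for a first-layer unit. Take a finite partition of unity $(p_{ni})_i$ on $B_n$, with $p_{ni}$ supported within distance $1/n$ of a point $z_{ni}\in B_n$. Then $\sum_if(z_{ni})p_{ni}\to f$ locally uniformly.

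Linear combinations of learners are uniformly dense in the continuous functions on any compact set (Pinkus, 1999). Choose such combinations $\tilde p_{ni}$ with

$$\sum_i\sqrt{k(z_{ni},z_{ni})}\,\sup_{B_n}|p_{ni}-\tilde p_{ni}|\le2^{-n}.$$

The expected replacement errors are summable, so $f^{(n)}=\sum_if(z_{ni})\tilde p_{ni}\to f$ locally uniformly, almost surely. The kernel of $f^{(n)}$ has the form in Eq. 3. Making the same choices for units with the same kernel preserves the architecture. Composition is continuous under locally uniform convergence, which proves the first claim.

Without path continuity, the values of a DGP at finitely many inputs are defined by a Markov chain, whose transitions are Gaussian with the Gram matrices of the current points. Choose DEKL kernels converging locally uniformly to the given ones (Anonymous, n.d., Thm. 1). The new transitions converge weakly to the original ones along every convergent sequence of starting points. The extended continuous mapping theorem and induction over layers give the second claim. □

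## B CONSTRUCTION OF UNIVERSAL MODELS

Finite mixtures are dense in $\mathcal G$. By the interpolation in Appendix A, it suffices to approximate

$$G=\langle a,\varphi_J\rangle,\qquad a\sim\mathcal N(0,I_r),\tag{4}$$

where $J\in\{0,\dots,N-1\}$ is independent of $a$ and each $\varphi_j:\mathcal X\to\mathbb R^r$ is continuous. Fix a vector $\nu\in\mathbb R^D$ with $|\nu|>\operatorname{diam}\mathcal X$. The sets $\mathcal X+j\nu$ are disjoint, so the Tietze theorem gives a continuous $\varphi$ on $\mathbb R^D$ with $\varphi(x+j\nu)=\varphi_j(x)$.

**Passing a message.** Each layer computes a message $t\in\mathbb R^D$ as a continuous function of its input, starting with $t=x$. It outputs

$$z_i=\xi_ie^{Mt_i}\quad(i\le D),\qquad z_i=\xi_ie^{Mt_1}\quad(i>D),$$

with fresh independent standard normal variables $\xi_i$. These are independent zero-mean GPs with at most $D$ kernels. Almost surely, as $M\to\infty$, the following limits hold uniformly for bounded $t$ and $i\le D$:

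$$\frac{\log(|z_i|+e^{-M^2})}M\to t_i,\qquad\frac{z_i}{|z_i|+e^{-M^2}}\to\operatorname{sign}\xi_i,\qquad\frac{z_{D+1}}{|z_1|+e^{-M^2}}\to\frac{\xi_{D+1}}{|\xi_1|}.\tag{5}$$

The third expression is available when the width exceeds $D$. All three are continuous in $z$, so the next layer may use them. Unless stated otherwise, the next message is given by the first expression.

*Proof of sufficiency in Thm. 1.* Choose a layer of width greater than $D$. The variable $\zeta=\xi_{D+1}/|\xi_1|$ has a Cauchy law. Hence there is a bounded continuous $b$ such that $b(\zeta)$ is arbitrarily close to $J$ in total variation. After this layer, add $b(\hat\zeta)\nu$ to the message, where $\hat\zeta$ is the third expression in Eq. 5. Let the output be $\langle a,\varphi(t)\rangle$, where $t$ is the final message. By induction over layers,

$$F(x)\to\langle a,\varphi(x+b(\zeta)\nu)\rangle$$

uniformly and almost surely. The limit is arbitrarily close in law to Eq. 4. □

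*Proof of Cor. 3.* Take $r=1$ and replace $a$ by the constant $1$. The same construction approximates every finitely supported law on $C(\mathcal X)$, and these laws are dense. Approximate the deterministic output map locally uniformly by combinations of learners, and the hidden units as in Appendix A. □

*Proof of the first statement of Thm. 6.* The second expression in Eq. 5 supplies $D$ independent fair bits per layer. Regard these as the binary digits of $J$, and add each layer's contribution to $J\nu$ to the message. The final message tends to $x+J\nu$, with $J$ uniform on $\{0,\dots,2^{DL}-1\}$. □

*Proof of Cor. 7.* The first statement follows from Thms. 5 and 6, because mixtures with dyadic weights are dense in $\mathcal G$. Necessity in the second statement is Thm. 4.

For sufficiency, we may assume $L\ge2$. Use a first layer of width $D+1$ to produce the message $t\approx x+J\nu$. Given $\eta>0$, choose a continuous $\psi:\mathbb R^D\to\mathbb R^{r+1}$ with

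$$\psi(x+j\nu)=\lambda_j\,(\varphi_j(x),\eta).$$

Here the $\lambda_j>0$ are chosen so that the norms for different $j$ lie in disjoint compact intervals. Let layer 2 output $W_2\psi(t)/\sqrt w$ and let later layers be $z\mapsto W_lz/\sqrt w$, where the $W_l$ are standard Gaussian matrices with $w$ rows. As $w\to\infty$, the Gram matrix of the product of these normalized matrices tends to $I_{r+1}$ in probability.

Take $g(z)=\langle a',z\rangle/\lambda(|z|)$, with $a'\sim\mathcal N(0,I_w)$ and $\lambda$ continuous, positive, and equal to $\lambda_j$ near the $j$th interval. On the event $b(\zeta)=j$, the conditional law of $F$ tends to that of the GP with feature map $(\varphi_j,\eta)$, as $M\to\infty$ and then $w\to\infty$. Let $\eta\to0$. □

## C PROOF OF THE FIRST-LAYER BOUND

Our statements are invariant under invertible affine changes of the input, so we may assume $[0,1]^D\subset\mathcal X$. We use the Lebesgue covering theorem: if a finite open cover of $[0,1]^D$ has multiplicity at most $D$, then some member meets two opposite faces (Hurewicz & Wallman, 1941). The following consequence is classical.

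**Lemma 9.** *Let $s:[0,1]^D\to\mathbb R^m$ be continuous with $m<D$, and let $n\ge1$. Then $s$ is constant on some set of $n+1$ points with pairwise distances at least $1/n$.*

*Proof.* Cover $\mathbb R^m$ by open sets of diameter at most $\eta$ with multiplicity at most $m+1\le D$. The components of their preimages form an open cover of the cube with multiplicity at most $D$. Some member of a finite subcover meets two opposite faces. Being connected, it contains points whose corresponding coordinates are $0,1/n,\dots,1$. Their images are within $\eta$ of each other. Let $\eta\to0$ and use compactness. □

*Proof of Thm. 4.* Let $\bar x_j$ be $x_j$ clipped to $[0,1]$, and put $y_j(x)=(2j-1+\bar x_j)/(2D+1)$. Define

$$G(x)=\xi\sqrt{-\log y_J(x)},$$

where $\xi$ is standard normal and $J$ is independent and uniform on $\{1,\dots,D\}$. Then

$$\mathbb E\cos\big(\sqrt{2k}\,G(x)\big)=\frac1D\sum_jy_j(x)^k,\qquad k=1,\dots,D.$$

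The $y_j$ have disjoint ranges, so these power sums determine $x\in[0,1]^D$. Their Jacobian is a nonzero multiple of a Vandermonde determinant and never vanishes. By compactness, the inverse map is Lipschitz. Hence, for some $c_0>0$,

$$d_{\rm BL}(G(x),G(x'))\ge c_0|x-x'|\qquad\text{on }[0,1]^D.\tag{6}$$

Let $s(x)\in\mathbb R^{m_1}$ list the first-layer variances. Lemma 9 gives points with $|x-x'|\ge1$ and $s(x)=s(x')$. Then $F(x)$ and $F(x')$ have the same law, so by Eq. 6 the error at one of these points is at least $c_0/2$.

For the second bound, let $\delta$ be the average error over the cube. By the first bound and continuity, $0<\delta\le2$. The set $E$ of points in the cube with error at most $2\delta$ has volume at least $1/2$.

A Gaussian log-variance has Fisher information $1/2$. Integrating along a segment, the densities of $f_1(x)$ and $f_1(x')$ are at $L^1$ distance at most $\sqrt{w_1}\,|\log s(x)-\log s(x')|_\infty$. The same quantity bounds $d_{\rm BL}(F(x),F(x'))$.

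Divide $[-R,R]^{m_1}$ into at most $(4R\sqrt{w_1}/\delta)^{m_1}$ boxes of side at most $\delta/\sqrt{w_1}$. By Eq. 6, the points of $E$ that $\log s$ maps into one box form a set of diameter at most $5\delta/c_0$. Thus

$$\tfrac12\le(4R\sqrt{w_1}/\delta)^{m_1}(5\delta/c_0)^D,$$

which gives the claim. □

## D PROOF OF THE FINITE-WIDTH BOUND

We first show that Gaussian vectors with equal marginals cannot encode a low-rank Gram matrix to accuracy better than order $w^{-1/2}$, whatever the decoder.

**Lemma 10.** *Let $\varphi_0,\dots,\varphi_n\in\mathbb R^r$, with $n=5^r$, have pairwise distances at least $\Delta>0$. Let $u_0,\dots,u_n$ be jointly Gaussian, each with law $\mathcal N(0,I_w)$, and suppose their $w$ coordinate sequences are independent. For a bounded measurable map $\Phi$ from $\mathbb R^w$ to a separable Hilbert space, put*

$$K_{ij}=\langle\Phi(u_i),\Phi(u_j)\rangle,\qquad\epsilon^2=\max_{i,j}\mathbb E\big(K_{ij}-\langle\varphi_i,\varphi_j\rangle\big)^2.$$

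*Then $\epsilon\ge\Delta^2/(210\sqrt w)$.*

*Proof.* **Step 1: a close pair.** Give the span of the $\varphi_i$ the norm whose unit ball is $\operatorname{conv}\{\pm\varphi_i\}$. By comparing volumes, this ball contains at most $5^r$ points with pairwise distances greater than $1/2$. After relabeling, we therefore have

$$\varphi_0-\varphi_1=\sum_ib_i\varphi_i,\qquad\sum_i|b_i|\le\tfrac12.$$

Let $\lambda=e_0-e_1-b$, where the $e_i$ are coordinate vectors. Then $\sum_i\lambda_i\varphi_i=0$ and $\sum_i|\lambda_i|\le5/2$.

**Step 2: most Hermite modes are correlated on this pair.** Expand $\Phi=\sum_{\alpha\in\mathbb N^w}\hat\Phi_\alpha h_\alpha$ in orthonormal Hermite polynomials (O'Donnell, 2014, Ch. 11), and put $c_\alpha=|\hat\Phi_\alpha|^2$. Independence of the coordinate sequences gives

$$Q_{ij}:=\mathbb EK_{ij}=\sum_\alpha c_\alpha\,\mathbb E[h_\alpha(u_i)h_\alpha(u_j)].$$

Let $\rho_k$ be the correlation between the $k$th coordinates of $u_0$ and $u_1$. Then $\mathbb E[h_\alpha(u_0)h_\alpha(u_1)]=\rho^\alpha:=\prod_k\rho_k^{\alpha_k}$.

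Each $h_\alpha(u_i)$ is a unit vector in $L^2$. If $\rho^\alpha<1/2$, then $\|h_\alpha(u_0)-h_\alpha(u_1)\|_{L^2}>1$, and so $\|\sum_i\lambda_ih_\alpha(u_i)\|_{L^2}>1/2$. Consequently,

$$\frac14\sum_{\rho^\alpha<1/2}c_\alpha\le\lambda^\top Q\lambda=\sum_{i,j}\lambda_i\lambda_j\big(Q_{ij}-\langle\varphi_i,\varphi_j\rangle\big)\le\frac{25}4\epsilon.\tag{7}$$

**Step 3: the Cramér–Rao bound.** Put $\tau_k=1-\rho_k^2$ and $a_\alpha=\sum_k\alpha_k\tau_k$. Since $(\rho^\alpha)^2=\prod_k(1-\tau_k)^{\alpha_k}$, we have

$$1-a_\alpha\le(\rho^\alpha)^2\le e^{-a_\alpha},\qquad\text{and hence}\qquad|a_\alpha\rho^\alpha|\le1.\tag{8}$$

Vary the law of $(u_0,u_1)$ by replacing $\rho_k$ with $\rho_ke^{-t\tau_k}$ for $t\ge0$. Coordinates with $|\rho_k|=1$ are unchanged. A standard bivariate normal law has Fisher information $(1+\rho^2)/(1-\rho^2)^2$ for its correlation. The information of our family at $t=0$ is thus at most $\sum_k\rho_k^2(1+\rho_k^2)\le2w$.

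The mean of $K_{01}$ along this family is $\sum_\alpha c_\alpha\rho^\alpha e^{-ta_\alpha}$, and Eq. 8 permits termwise differentiation. The Cramér–Rao inequality gives

$$\Big|\sum_\alpha c_\alpha a_\alpha\rho^\alpha\Big|\le\sqrt{2w\operatorname{Var}K_{01}}\le\sqrt{2w}\,\epsilon.\tag{9}$$

**Step 4: combining the bounds.** For every $\alpha$,

$$1-\rho^\alpha\le2a_\alpha\rho^\alpha+4\cdot\mathbf 1\{\rho^\alpha<1/2\}.$$

This follows from $a_\alpha\ge1-(\rho^\alpha)^2$ when $\rho^\alpha\ge1/2$, and from $|a_\alpha\rho^\alpha|\le1$ otherwise. Summing and using Eqs. 7 and 9,

$$\frac{\Delta^2}2-2\epsilon\le\frac{Q_{00}+Q_{11}-2Q_{01}}2=\sum_\alpha c_\alpha(1-\rho^\alpha)\le\big(2\sqrt{2w}+100\big)\epsilon.$$

The claim follows. □

Next we relate laws to Gram matrices. Let $\Psi$ be a continuous feature map for the kernel of $g$, and put $U=f_L\circ\dots\circ f_1$. The covariance of $F$ given its hidden layers is

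$$\Gamma(x,y)=\langle\Psi(U(x)),\Psi(U(y))\rangle.$$

Let $\kappa(x,y)=\langle\varphi(x),\varphi(y)\rangle$ and $\delta=d_{\rm BL}(F,G)$. Below, $C$ denotes constants depending only on $\varphi$. The next lemma is a quantitative, uniform version of Pleiss & Cunningham (2021, Lemma 2) for finite-rank targets.

**Lemma 11.** $\mathbb E\min(1,\|\Gamma-\kappa\|^2)\le C\delta$.

*Proof.* Choose points $p_i$ whose images form a basis of the span of $\varphi(\mathcal X)$. Write $\varphi(x)=\sum_i\ell_i(x)\varphi(p_i)$ with continuous $\ell_i$. The bounded operator $Tf=f-\sum_i\ell_if(p_i)$ annihilates $G$, so $\mathbb E\min(1,\|TF\|)\le C\delta$.

Let $\varsigma$ be the maximum over $x$ of the conditional standard deviation of $TF(x)$. Evaluating at a maximizer gives

$$\mathbb E[\min(1,\|TF\|)\mid U]\ge\min(1,\varsigma)\,\mathbb P(|\mathcal N(0,1)|\ge1).$$

Thus $\mathbb E\min(1,\varsigma^2)\le C\delta$.

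Now let $Y=F(p_i)\pm F(p_j)$. Let $S$ be its conditional variance and $v$ the corresponding variance under $G$. The test functions $\cos Y$ and $\cos(\sqrt2Y)$ give

$$\mathbb E\big(e^{-S/2}-e^{-v/2}\big)^2=\big(\mathbb Ee^{-S}-e^{-v}\big)-2e^{-v/2}\big(\mathbb Ee^{-S/2}-e^{-v/2}\big)\le C\delta.$$

Hence $\mathbb E\min(1,|S-v|^2)\le C\delta$. By polarization, $\theta=\max_{i,j}|(\Gamma-\kappa)(p_i,p_j)|$ satisfies $\mathbb E\min(1,\theta^2)\le C\delta$.

Finally, $\Psi(U(x))$ is within $\varsigma$ of $\sum_i\ell_i(x)\Psi(U(p_i))$. When $\theta,\varsigma\le1$, the Cauchy–Schwarz inequality gives $\|\Gamma-\kappa\|\le C(\theta+\varsigma)$. □

*Proof of Thm. 5.* **Lower bound.** We may assume that $\varphi$ is injective on $[0,1]^D\subset\mathcal X$. Let $\Delta>0$ be the minimum of $|\varphi(x)-\varphi(y)|$ over points of the cube with $|x-y|\ge5^{-r}$.

Project $\Psi$ radially onto the ball of squared radius $\|\kappa\|+1$. Call the result $\tilde\Psi$, and define $\tilde\Gamma$ accordingly. Then $\tilde\Gamma$ is bounded, and it equals $\Gamma$ whenever $\|\Gamma-\kappa\|\le1$. By Lemma 11,

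$$\mathbb E\|\tilde\Gamma-\kappa\|^2\le C\delta.\tag{10}$$

Condition on all hidden layers except $f_l$. Then $h=f_l\circ\dots\circ f_1$ is a zero-mean GP with independent coordinates and at most $m_l<D$ distinct variance functions, all continuous. Lemma 9 gives $5^r+1$ points $x_i$ at which these variances agree and whose images $\varphi(x_i)$ are $\Delta$-separated.

Write $h(x_i)=Bu_i$, where $B$ is one diagonal matrix and the $u_i$ are as in Lemma 10. Dummy coordinates may be used where a variance vanishes. Apply Lemma 10 to $\Phi=\tilde\Psi\circ f_L\circ\dots\circ f_{l+1}\circ B$. The conditional expectation of $\|\tilde\Gamma-\kappa\|^2$ is then at least $\Delta^4/(210^2w_l)$. Together with Eq. 10, this gives $\delta\ge c/w_l$.

**Upper bound.** Take $f_1(x)=W_1\varphi(x)/\sqrt w$, $f_l(z)=W_lz/\sqrt w$ and $g(z)=\langle a,z\rangle$, with all entries standard normal. By rotational invariance, $F$ has the law of $\sqrt S\,G$, where $S$ is an independent product of $L$ independent $\chi^2_w/w$ variables.

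For $|\psi|\le1$, put $q(s)=\mathbb E\psi(\sqrt s\,G)$. Differentiating the density of $\mathcal N(0,sI_r)$ bounds $q'$ and $q''$ on $[1/2,3/2]$ in terms of $r$. Since $|q|\le1$,

$$|q(s)-q(1)-q'(1)(s-1)|\le C(s-1)^2\qquad\text{for all }s\ge0.$$

Now use $\mathbb ES=1$ and $\operatorname{Var}S=(1+2/w)^L-1\le CL/w$. □

## E PROOF OF THE BOUND AT WIDTH $D$

Translate $\mathcal X$ into the open positive orthant, and define

$$q(x)=\sum_{i=1}^Di\,x_i^2,\qquad\kappa(x,y)=e^{q(x)+q(y)-|x-y|^2},\qquad\kappa_j=T^j\kappa\quad(1\le j\le N).$$

Take $T$ large enough that the functions $x\mapsto\kappa_j(x,x)$ have disjoint ranges. Let $P_N$ be the uniform mixture of the zero-mean GPs with these kernels.

We use the classical degree argument behind invariance of domain (Deimling, 1985, Ch. 1).

**Lemma 12.** *Let $v:\bar B(b,R)\to\mathbb R^D$ be continuous on a closed ball in $\mathbb R^D$. Suppose $v(y)\ne v(y')$ whenever $|y-y'|=R$. Then the image of $v$ contains every connected set that contains $v(b)$ and misses $v(\partial B(b,R))$.*

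*Proof.* For $0\le t\le1/2$, the map $e\mapsto v(b+(1-t)e)-v(b-te)$ has no zero on $|e|=R$. It is odd at $t=1/2$, so Borsuk's theorem gives it odd degree. Hence $v$ has nonzero degree at $v(b)$. The degree is constant on each component of the complement of $v(\partial B(b,R))$. □

Given a continuous kernel $K$ on $\mathbb R^D$ and $\epsilon>0$, call a continuous map $v:\mathcal X\to\mathbb R^D$ *good with label $j$* if

$$|K(v(x),v(y))-\kappa_j(x,y)|\le\epsilon\qquad\text{for all }x,y\in\mathcal X.$$

**Lemma 13.** *For each $\eta>0$ there is an $\epsilon>0$ such that the following holds for every $K$. Let $h:\mathcal X\to\mathbb R^D$ be a zero-mean GP with independent coordinates and continuous paths. If $h$ is good with probability at least $1-\epsilon$, then with probability at least $1-\eta$ it is good with a label in some fixed set of size at most $2^D$.*

*Proof.* Consider any sequence of such pairs $(K,h)$ with $\epsilon\to0$. It suffices to find label sets of probability $1-o(1)$.

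For small $\epsilon$, the value $K(v(x),v(x))$ determines the label. So there is a Borel map $\Lambda:\mathbb R^D\to\{1,\dots,N\}$ such that $\Lambda(v(x))$ is the label of $v$, for every good $v$ and every $x$. Fix a ball $\bar B(x_0,3R)\subset\mathcal X$.

**Step 1: good maps separate distant inputs.** We claim that, for small $\epsilon$, any good maps $v,v'$ satisfy

$$v(x)\ne v'(x')\qquad\text{whenever }x,x'\in\bar B(x_0,R)\text{ and }|x-x'|=R.\tag{11}$$

Suppose that $v(x)=v'(x')$ along a subsequence. Then the labels agree. Whenever $v(y_i)=v'(y_i')$ for $i=1,2$, the formula for $\kappa$ gives, uniformly,

$$q(y_i)=q(y_i')+o(1),\qquad|y_1-y_2|=|y_1'-y_2'|+o(1).\tag{12}$$

The same holds with $v'$ in place of $v$. In particular, $v'$ takes different values at points at distance $2R$.

The connected set $v(\bar B(x,R))$ contains $v'(x')$, and by Eq. 12 it misses $v'(\partial B(x',2R))$. By Lemma 12, each $y\in\bar B(x,R)$ has a partner $y'\in\bar B(x',2R)$ with $v(y)=v'(y')$. We take $x'$ as the partner of $x$.

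Pass to a subsequence along which $x$, $x'$, and the partners of $x+e$ converge, for all rational vectors $e$ with $|e|\le R$. By Eq. 12, the limit is an isometry on a dense subset of a ball, and it preserves $q$. It extends to a rigid motion of $\mathbb R^D$, which preserves the polynomial $q$ everywhere.

Such a motion fixes the origin and commutes with $\operatorname{diag}(1,\dots,D)$, so it only changes signs of coordinates. It cannot map a point of the positive orthant to a different point of that orthant. This contradicts $|x-x'|=R$ and proves Eq. 11.

**Step 2: every rescaling occurs.** By Eq. 11, the laws of $h(x)$ and $h(x')$ have total variation distance $1-o(1)$, uniformly over these pairs. Let $s(x)\in[0,\infty)^D$ list the standard deviations of $h(x)$. Lemma 12 then applies to $s$ on $\bar B(x_0,R)$.

The image of $s$ therefore contains a neighborhood of $s(x_0)$, so all coordinates of $s(x_0)$ are positive. Rescale the coordinates of $h$, and adjust $K$ and $\Lambda$, so that $s(x_0)=(1,\dots,1)$.

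Fix $\lambda\in(0,\infty)^D$. Gaussian laws whose standard deviations lie on the segment from $s(x_0)$ to $\lambda$ have total variation distance from $\mathcal N(0,I_D)$ bounded away from $1$. For small $\epsilon$, the segment thus misses $s(\partial B(x_0,R))$. Lemma 12 gives a point $x_\lambda$ with $s(x_\lambda)=\lambda$.

**Step 3: the label survives rescaling, up to signs.** Products and absolute values of vectors are now coordinatewise. Write $h(x_0)=Z$ and $h(x_\lambda)=\lambda eY$. Here $Z$ and $Y$ are standard normal vectors, and $e\in\{\pm1\}^D$ is chosen to make their coordinate correlations $\rho_k$ nonnegative. Goodness gives

$$\mathbb P\big(\Lambda(Z)\ne\Lambda(\lambda eY)\big)\le\epsilon.$$

Let $\tilde Z$ be a conditionally independent copy of $Z$ given $Y$. Then $\mathbb P(\Lambda(Z)\ne\Lambda(\tilde Z))\le2\epsilon$, and $(Z,\tilde Z)$ has correlations $\rho_k^2$. Expanding the indicators of the labels in Hermite polynomials gives coefficients $c_\alpha\ge0$ with

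$$\mathbb P(\Lambda(Z)=\Lambda(Y))=\sum_\alpha c_\alpha\rho^\alpha\ge\sum_\alpha c_\alpha\rho^{2\alpha}=\mathbb P(\Lambda(Z)=\Lambda(\tilde Z)).$$

Hence $\mathbb P(\Lambda(Y)\ne\Lambda(\lambda eY))\le3\epsilon$. Put $S(z)=\{\Lambda(ez):e\in\{\pm1\}^D\}$. We have shown that, for every fixed $\lambda$,

$$\mathbb P\big(\Lambda(Y)\notin S(\lambda|Y|)\big)\to0.\tag{13}$$

**Step 4: averaging.** Give $\lambda$ a fixed positive density on $(0,\infty)^D$, independently of $Y$. Eq. 13 still holds, by bounded convergence. Let $Y'$ be an independent copy of $Y$. The law of $(Y,|Y'|)$ is absolutely continuous with respect to that of $(Y,\lambda|Y|)$, and neither law changes along the sequence. Therefore $\mathbb P(\Lambda(Y)\notin S(|Y'|))\to0$.

By Fubini's theorem, some set $S(z)$ contains $\Lambda(h(x_0))$ with probability $1-o(1)$. This set has at most $2^D$ elements. □

*Proof of the second statement of Thm. 6.* Suppose that DGPs $F_n$ with architecture $A_L$ converge to $P_N$, and let $\Gamma_n$ be their conditional covariances. Weak convergence of zero-mean Gaussian measures on $C(\mathcal X)$ implies uniform convergence of their covariances, as one sees by evaluating along convergent sequences of inputs. By Lemma 8, we may assume that $\Gamma_n\to\Gamma$ in distribution in $C(\mathcal X^2)$, where mixing over $\Gamma$ gives $P_N$.

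We first identify $\Gamma$. Let $\ell$ be a finite linear combination of point evaluations. The characteristic function of $\ell$ under $P_N$ determines the Laplace transform of the random variance $\Gamma(\ell,\ell)$. So this variance has the law of $\kappa_J(\ell,\ell)$ with $J$ uniform. Almost surely,

$$\prod_{j=1}^N(\Gamma-\kappa_j)(\ell,\ell)=0$$

for all rational combinations $\ell$ supported on a fixed countable dense set. On each finite subset this is a polynomial identity, so one factor vanishes identically. Exhausting the dense set and using continuity, we find that $\Gamma=\kappa_j$ for some $j$. The law of $\Gamma(x,x)$ at one point shows that $j$ is uniform.

Let $J_n$ index the kernel $\kappa_j$ nearest to $\Gamma_n$, with ties broken by index. Then $J_n$ is asymptotically uniform, and $\|\Gamma_n-\kappa_{J_n}\|\to0$ in probability.

Fix $l$ and condition on the other hidden layers, denoted $f_{-l}$. Apply Lemma 13 to $h=f_l\circ\dots\circ f_1$, with $K$ the kernel of $g$ composed with the later layers. By Markov's inequality, its hypothesis holds for any fixed $\epsilon$ with probability tending to one. Since $N$ is fixed, the Shannon entropy satisfies

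$$\operatorname{Ent}(J_n\mid f_{-l})\le D\log2+o(1).$$

Finally, $J_n$ is a function of the independent layers $f_1,\dots,f_L$. The chain rule for mutual information gives

$$\operatorname{Ent}(J_n)=\sum_lI(J_n;f_l\mid f_{<l})\le\sum_lI(J_n,f_{>l};f_l\mid f_{<l})=\sum_l\operatorname{Ent}(J_n\mid f_{-l}).$$

Letting $n\to\infty$ yields $\log N\le DL\log2$. □
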